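# A short proof of finite global convergence of concavity cuts for semi-supervised clustering

Claude

*Autonomous unpublished manuscript*

**Abstract** Xia adapted Tuy's concavity cuts to k-means clustering with must-link and cannot-link constraints, and showed that the resulting method reaches a global minimum in finitely many steps. We give a short, self-contained proof for the same model and the same cuts. With the cluster centers kept as variables, the objective is linear in the assignment, and the validity of a cut follows from one identity.

**Keywords** Semi-supervised clustering · Instance-level constraints · Global optimization · Concavity cuts · Finite convergence

## 1 Introduction

We study the partition of a finite set of patterns into $k$ clusters under the square-error criterion. In the semi-supervised problem, some pairs of patterns are required to share a cluster (must-links), and others are required to be separated (cannot-links). Local search respects these requirements but may stop at a poor partition. This paper concerns the correctness of a method that seeks the best one.

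In Wagstaff et al. (2001), the two kinds of constraints are built into the k-means heuristic. In Xia and Peng (2005), the unconstrained problem is treated with the concavity cuts of Tuy (1964). Xia (2009), the work closest to ours, extends that approach to both kinds of constraints and to a separate distortion matrix for each cluster. Later exact methods use other techniques; see Piccialli et al. (2022), who survey them and give one based on semidefinite programming.

The main result of Xia (2009, Sect. 4.2.3) is that the cutting method finds a global minimum in finitely many steps. The argument eliminates the centers, proves concavity of the remaining objective from its Hessian, and derives update formulas and local optimality conditions. Since Tuy's construction needs a full-dimensional polytope, it then adds artificial vertices and inverts a matrix of edge directions. A count of vertices finishes the proof. We know of no other proof for this method.

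Shorter proofs of concavity are known. Selim and Ismail (1984) observe that the objective is a minimum of linear functions, and Ryner et al. (2024), for a different cutting algorithm, use the convexity of quadratic-over-linear functions. Either argument replaces the Hessian calculation but leaves the reduction to Tuy's setting in place. Moreover, concavity alone does not justify the cut when cannot-links are present. A forbidden move receives step length 1 even if the objective there is below the best known value, and Tuy's argument does not allow this.

Our proof dispenses with that reduction. We check the cut only at integer points, and only for fixed centers. An integer point is the current clustering plus a sum of single moves, so its coordinates along the edges are already known and no basis has to be built. For fixed centers the objective is linear, so no concavity lemma is needed. The proof uses no derivatives, update formulas, optimality conditions or description of extreme points. Empty clusters and singular distortion matrices need no separate treatment, and forbidden moves take one sentence.

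The ingredients are classical. Linearity for fixed centers is the observation of Selim and Ismail (1984), and Konno (1976) uses the analogous fact in cuts for bilinear programs. Averaging over extended edges is the idea of Tuy (1964). Its use in integer programming goes back to Young and Balas; see Glover (1973) and Glover and Klingman (1973). The cuts and the final count are Xia's. Our contribution is the direct argument that joins them.

Section 2 sets up the model, and Sect. 3 defines its local minima. Section 4 gives the cuts, the algorithm and the proof. Section 5 contains a small example about the stopping rules.

## 2 The mathematical model

We are given patterns $\mathbf a_1,\dots,\mathbf a_n\in\mathbb R^d$ and symmetric positive semidefinite $d\times d$ matrices $M_1,\dots,M_k$. Write $\|\mathbf v\|_M^2=\mathbf v^TM\mathbf v$.

*The integer programming model.* Let $x_{pj}=1$ mean that $\mathbf a_p$ belongs to cluster $j$, whose center is $\mathbf c_j\in\mathbb R^d$. The problem of Xia (2009) is

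$$
\begin{aligned}
\min_{x,\mathbf c}\quad&\sum_{j=1}^k\sum_{p=1}^n x_{pj}\|\mathbf a_p-\mathbf c_j\|_{M_j}^2\\
\text{s.t.}\quad&\textstyle\sum_{j}x_{pj}=1,\quad x_{pj}\in\{0,1\},\\
&x_{pj}=x_{qj}&&(\mathbf a_p,\mathbf a_q\text{ must-linked; all }j),\\
&x_{pj}+x_{qj}\le1&&(\mathbf a_p,\mathbf a_q\text{ cannot-linked; all }j).
\end{aligned}\tag{1}
$$

*The continuous relaxation.* Let $L_1,\dots,L_N\subseteq\{1,\dots,n\}$ be the connected components of the must-link graph, called *closures*, and put $r_l=|L_l|$. The rows of $x$ agree within a closure, so we keep one row for each. Let $D$ be the polytope of nonnegative $N\times k$ matrices $Y$ with row sums 1 such that $y_{lj}+y_{l'j}\le1$ for all $j$ whenever a cannot-link joins $L_l$ to $L_{l'}$. A *clustering* is an integer point of $D$. Clusterings correspond exactly to the feasible assignments of (1), and there are at most $k^N$ of them.

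For any real $N\times k$ matrix $Y$ and any $\mathbf c=(\mathbf c_1,\dots,\mathbf c_k)$, define

$$
F(Y,\mathbf c)=\sum_{l,j}y_{lj}\sum_{p\in L_l}\|\mathbf a_p-\mathbf c_j\|_{M_j}^2,
\qquad
\mathrm{SSE}(Y)=\inf_{\mathbf c}F(Y,\mathbf c).\tag{2}
$$

The function $F$ is linear in $Y$, and (1) asks for a clustering of least SSE.

This is the usual square-error. Indeed, for real weights $w_p$ with sum $W>0$ and mean $\boldsymbol\mu=\sum_pw_p\mathbf a_p/W$, expanding the squares gives

$$
\sum_pw_p\|\mathbf a_p-\mathbf v\|_M^2=\sum_pw_p\|\mathbf a_p-\boldsymbol\mu\|_M^2+W\|\mathbf v-\boldsymbol\mu\|_M^2 .\tag{3}
$$

So the centroids attain the infimum in (2) whenever each column of $Y$ is zero or has positive size $n_j=\sum_l r_ly_{lj}$.

## 3 The solutions

Let $Y$ be a clustering that places $L_l$ in cluster $j(l)$, and let $E_{l,i}$ be the matrix unit with a 1 in position $(l,i)$. A *move* is a pair $e=(l,i)$ with $i\ne j(l)$. It transfers $L_l$ to cluster $i$ by adding $\Delta^e=E_{l,i}-E_{l,j(l)}$ to $Y$. Comparing rows, we see that every clustering $Z$ satisfies

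$$
Z=Y+\sum_{e\in T}\Delta^e,\qquad T=\{(l,i):\ i\neq j(l),\ z_{li}=1\}.\tag{4}
$$

Let $P\subseteq D$. A clustering $Y\in P$ is a *local minimum in $P$* if no clustering in $P$ that is one move from $Y$ has smaller SSE. Starting at any clustering in $P$, strictly improving moves within $P$ lead to a local minimum, because no clustering can recur. This remains true if strictly improving swaps within $P$ are also used, as in Xia's routine.

## 4 Concavity cuts

Sections 4.1–4.3 contain the method and its convergence proof. Section 4.4 translates our description of the cuts into the formulas of Xia (2009), and Sect. 4.5 comments on complexity.

### 4.1 Construction of the cuts

Let $Y$ be a clustering and let $\gamma\le\mathrm{SSE}(Y)$. A move $e=(l,i)$ that violates a cannot-link has step length $\theta^e=1$. Any other move has step length

$$
\theta^e=\sup\Big(\{1\}\cup\big\{s:\ 1<s<n_{j(l)}/r_l,\ \ \mathrm{SSE}(Y+s\Delta^e)\ge\gamma\big\}\Big).\tag{5}
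$$

The cut at $Y$ with level $\gamma$ is the inequality $h(Z)\ge1$, where

$$
h(Z)=\sum_{l}\sum_{i\ne j(l)}\frac{z_{li}}{\theta^{(l,i)}} .\tag{6}
$$

**Lemma 1** *Let $Y$ be a local minimum in $P$ and let $\gamma\le \mathrm{SSE}(Y)$. Then every clustering $Z\in P$ with $h(Z)\le1$ has $\mathrm{SSE}(Z)\ge\gamma$.*

*Proof* Write $Z$ as in (4), so that $h(Z)=\sum_{e\in T}1/\theta^e$. If $|T|\le1$, local minimality gives $\mathrm{SSE}(Z)\ge\mathrm{SSE}(Y)\ge\gamma$.

If $|T|\ge2$, then $h(Z)\le1$ forces $\theta^e>1$ for every $e\in T$, so none of these moves is forbidden. Fix any $\mathbf c$. By (5) and (2), each such $\theta^e$ is a limit of numbers $s$ with $F(Y+s\Delta^e,\mathbf c)\ge\gamma$. Hence $F(Y+\theta^e\Delta^e,\mathbf c)\ge\gamma$. Also $F(Y,\mathbf c)\ge\gamma$. By linearity,

$$
F(Z,\mathbf c)=\big(1-h(Z)\big)F(Y,\mathbf c)+\sum_{e\in T}\frac1{\theta^e}\,F(Y+\theta^e\Delta^e,\mathbf c)\ \ge\ \gamma ,
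$$

since the coefficients are nonnegative and sum to 1. Take the infimum over $\mathbf c$. □

### 4.2 The cutting algorithm

**Initialization** Set $D_0=D$.

**Iteration** $m=0,1,2,\dots$

1. Take a clustering in $D_m$; if there is none, stop. Descend from it to a local minimum $Y^m$ in $D_m$.
2. Put $\gamma_m=\min_{t\le m}\mathrm{SSE}(Y^t)$. Let $h_m$ be the function (6) at $Y^m$ with level $\gamma_m$.
3. Solve the linear program $\max\{h_m(Z):Z\in D_m\}$. If its value is at most 1, stop. Otherwise put $D_{m+1}=\{Z\in D_m:h_m(Z)\ge1\}$.

**Output** Return the best $Y^m$ found, with its centroids. If none was found, report that (1) is infeasible.

*Remark 1* The count in Xia (2009, Sect. 4.2.3) presupposes that each cut is made at a clustering that has survived the earlier cuts. That paper does not say how to reach one from a fractional solution of the linear program, or what to do when none is left. Step 1 makes this requirement explicit, and Sect. 5 shows that its stopping clause is necessary. Any complete finite search may be used. For instance, one may test assignments in turn, beginning with a rounding of the last linear programming solution. The search involves only linear constraints and never evaluates SSE.

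### 4.3 Finite convergence

**Theorem 1** *For any patterns, positive semidefinite matrices $M_j$, must-links and cannot-links, and for any choices made in step 1, the algorithm stops after finitely many steps, having added at most $k^N$ cuts. It returns a global minimum of (1) if (1) is feasible, and reports infeasibility otherwise.*

*Proof* Each iteration is finite. Since $h_m(Y^m)=0$, the cut added in iteration $m$ removes the clustering $Y^m$ from $D_m$. Thus at most $k^N$ cuts are added. Infeasibility is reported exactly when $D_0$ contains no clustering.

Let $Z$ be any clustering. There is an iteration $m$ with $Z\in D_m$ and $h_m(Z)\le1$. Indeed, if a cut removes $Z$, take the iteration in which this happens. Otherwise $Z$ lies in the last region, so the algorithm stopped in step 3, and we take the last iteration. Lemma 1 gives $\mathrm{SSE}(Z)\ge\gamma_m$, and the returned clustering has value at most $\gamma_m$. □

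*Remark 2* When $\theta^e>1$, the matrix $Y+\theta^e\Delta^e$ has a negative entry. It therefore lies outside the nonnegative orthant, for which concavity is stated in Xia (2009, Lemma 1). This causes no difficulty here, because $F(\cdot,\mathbf c)$ is linear on all matrices.

*Remark 3* Replacing $\theta^e$ by any number in $[1,\theta^e]$ can only increase $h$ on $D$, and it preserves $h(Y)=0$. So Lemma 1 and Theorem 1 still hold if the step lengths are rounded down to rationals in this range.

### 4.4 Agreement with the original formulas

Nothing in this part is used in the proof above. It confirms that Theorem 1 concerns Xia's cuts at their full depth.

(1) *The cutting plane.* Xia chooses a number $\lambda_l$ for each row, namely the reciprocal of one of its step lengths. The coefficients of the cut are then $\pi^{l,i}=1/\theta^{(l,i)}-\lambda_l$ for $i\ne j(l)$, and $\pi^{l,j(l)}=-\lambda_l$. For $Z\in D$ the rows of $Z-Y$ sum to zero, so

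$$
\sum_{l,i}\pi^{l,i}(z_{li}-y_{li})=h(Z).
$$

The cut and the linear program are therefore those of step 3, whatever $\lambda_l$ is chosen.

(2) *The step lengths.* Take $Y=Y^m$, $\gamma=\gamma_m$, and a move $e=(l,i)$ that violates no cannot-link. Write $j=j(l)$ and $r=r_l$. Let $\bar{\mathbf a}$ be the mean of the patterns in $L_l$, let $\sigma_q=\sum_{p\in L_l}\|\mathbf a_p-\bar{\mathbf a}\|_{M_q}^2$, and let $\bar{\mathbf c}_q$ be the centroid of cluster $q$ (arbitrary if it is empty). By (3),

$$
\begin{aligned}
F(Y+s\Delta^e,\mathbf c)={}&\mathrm{SSE}(Y)+s(\sigma_i-\sigma_j)+\sum_q n_q\|\mathbf c_q-\bar{\mathbf c}_q\|_{M_q}^2\\
&+sr\|\mathbf c_i-\bar{\mathbf a}\|_{M_i}^2-sr\|\mathbf c_j-\bar{\mathbf a}\|_{M_j}^2 .
\end{aligned}
$$

For $0<s<n_j/r$, we minimize over $\mathbf c_i$ and $\mathbf c_j$ by applying (3) to two points. This gives

$$
\mathrm{SSE}(Y+s\Delta^e)=\mathrm{SSE}(Y)+s(\sigma_i-\sigma_j)
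+\frac{n_isr}{n_i+sr}\|\bar{\mathbf a}-\bar{\mathbf c}_i\|_{M_i}^2
-\frac{n_jsr}{n_j-sr}\|\bar{\mathbf a}-\bar{\mathbf c}_j\|_{M_j}^2 .
$$

Subtracting $\gamma$ and multiplying by $(n_i+sr)(n_j-sr)$ yields the polynomial $g(s)$ of degree at most three used in Xia (2009, Sect. 4.2.2).

The set $\{s:\mathrm{SSE}(Y+s\Delta^e)\ge\gamma\}$ is an interval, since it is defined by one linear inequality in $s$ for each $\mathbf c$. It contains 0. It also contains 1: by local minimality if $Y+\Delta^e\in D_m$, and by Lemma 1 if an earlier cut removed $Y+\Delta^e$. So (5) is the point of $[1,n_j/r)$ after which $g$ becomes negative, or $n_j/r$ if there is no such point. This is the number computed by Xia's root formulas.

### 4.5 Complexity

The bound in Theorem 1 is exponential, as is the vertex count in Xia (2009). Already for $m=0$, step 1 asks for a $k$-coloring of the cannot-link graph on the closures. Deciding whether one exists is NP-complete for $k\ge3$ (Davidson and Ravi 2005). Like the original result, the theorem concerns the method run to completion, without the limits on the number of cuts used in Xia's experiments.

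## 5 A numerical example

We show that the test in step 3 cannot be the only stopping rule. Take the three unit vectors of $\mathbb R^3$ as patterns, with $k=2$, $M_1=M_2=I$ and no links. The six clusterings that use both clusters have value 1, and the other two have value 2. The latter are not local minima in $D_0$, so $\gamma_m=1$ throughout.

Let $Y$ be any clustering and let $Z=Y+s\Delta^e$, with $1<s<n_{j(l)}$ as in (5). Both column sums of $Z$ are positive, and (3) gives

$$
\mathrm{SSE}(Z)=3-\sum_{j=1}^2\frac{\sum_l z_{lj}^2}{\sum_l z_{lj}} .
$$

Every entry of $Z$ satisfies $z_{lj}^2\ge z_{lj}$, and the inequality is strict for the entry $s$. Hence $\mathrm{SSE}(Z)<1$, and all step lengths equal 1.

Each $h_m$ therefore has value $3/2$ at the matrix whose entries are all $1/2$. That matrix is never removed, so step 3 never stops the run. Each cut removes exactly one clustering. After eight cuts the algorithm stops in step 1 and returns the optimal value 1.

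**Conclusion** Finite global convergence of Xia's method rests on three facts: the objective is linear for fixed centers, any two clusterings differ by a sum of moves, and each cut removes a clustering.
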